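# How accurate can a Gaussian state-space model of a stochastic differential equation be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian filters for stochastic differential equations (SDEs) provide discretisations whose transition densities are known exactly. A single Gaussian transition, however, has weak order at most two. In this article, we determine what can be achieved by composing a fixed number of Gaussian transitions, with freely chosen mean and covariance functions, for SDEs with non-degenerate additive noise. The answer changes abruptly with the regularity of these functions. If the discrete drifts are bounded in $C^\alpha$ for some $\alpha>2$, with a matching bound on the covariances, the best weak order is exactly four. The obstruction is an explicit excess of kurtosis. For every $\alpha<2$ there is no barrier: Gaussian chains on the original state space attain every order, and do so in total variation for the joint law of the solution on the grid. The same construction gives every weak order for uniformly elliptic SDEs with multiplicative noise.

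## 1 Introduction

Let $X$ solve the additive-noise SDE
$$
\mathrm dX_t=\mu(X_t)\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad X_t\in\mathbb R^d. \tag{1}
$$
Smoothing and Bayesian data augmentation (Elerian et al., 2001) need to evaluate the transition densities of a discretisation of (1), and not only to sample from it. These densities are therefore usually taken to be Gaussian.

Le Fay, Särkkä and Corenflos (2024) obtain such transitions from probabilistic numerics. They replace $B$ by a piecewise parabola, apply a Gaussian ODE filter, and integrate out the coefficients of the parabola. The resulting marginalised filter has an explicit Gaussian transition density. Its convergence is left open: one version has an empirical weak order of about $0.7$, and the other is biased. The authors suggest that better priors or Brownian approximations could improve their samplers.

This raises a question which does not depend on the particular filter. How much accuracy is compatible with Gaussian transitions? For one transition the answer is elementary. In dimension one, the increment of (1) over a step $\delta$ has third cumulant $\sigma^4\mu''\delta^3+O(\delta^4)$, so no Gaussian has weak order above two.

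A step can, however, be divided into several Gaussian stages. The stages need not be accurate individually, and the joint density of all the states remains an explicit product of Gaussians. The errors of different stages may then cancel. We find out exactly how far this can go.

**Outline and Contributions.**

1. **Goal:** We determine the maximal order of Gaussian state-space discretisations of (1), however their coefficients are computed.
2. **Results:** The answer depends on the Hölder exponent $\alpha$ in which the coefficients remain bounded as $\delta\to0$.
   - (i) **Rigidity for $\alpha>2$:** Weak order four is attained (Theorem 3.1) and cannot be exceeded (Theorem 3.2).
   - (ii) **Flexibility for $\alpha<2$:** Every order is attained, in total variation (Theorem 3.3). Posterior distributions inherit this accuracy (Corollary 3.4).
   - (iii) **Multiplicative noise:** Every weak order is attained for uniformly elliptic SDEs (Theorem 3.5).

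Section 2 defines the class of schemes and reviews earlier work. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Section 5.

## 2 Background

### 2.1 Gaussian Schemes

**Assumption 1 (Regularity and non-degeneracy).** The drift $\mu$ is in $C_b^\infty$, and $\sigma\sigma^\top$ is invertible.

After a linear change of variables we may, and do, take $\sigma\sigma^\top=I$. We write $\mathcal A=\frac12\Delta$ and $\mathcal B=\mu\cdot\nabla$. The semigroup of (1) is $P_t$, and the heat semigroup is $H_t=e^{t\mathcal A}$. Kernels act on test functions, so the leftmost factor of a product comes first in time.

**Definition 2.1.** An *$s$-stage Gaussian scheme* assigns to each small $\delta>0$ lengths $h_0,\dots,h_{s-1}>0$ with sum $\delta$, and kernels
$$
K_j(x,\cdot)=\mathcal N\big(x+h_jb_j(x),\;h_j(I+\delta c_j(x))\big).
$$
Its transition over one step is $Q_\delta=K_0\cdots K_{s-1}$. The integer $s$ is fixed, while $h_j,b_j,c_j$ may depend on $\delta$ and $\mu$ in any way. The scheme has *regularity* $\alpha\ge1$ if $\|b_j\|_{C^\alpha}$ and $\|c_j\|_{C^{\alpha-1}}$ are bounded uniformly in $\delta$.

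The two exponents match because the exact covariance over a time $h$ is $hI+\frac12h^2(\nabla\mu+\nabla\mu^\top)+O(h^3)$. The Euler–Maruyama scheme, local linearisation (Shoji and Ozaki, 1998) and Taylor moment expansions (Zhao et al., 2021) are one-stage schemes of every regularity.

A scheme has *weak order* $p$ if, for some $r$,
$$
\|Q_\delta\varphi-P_\delta\varphi\|_\infty\le C\delta^{p+1}\|\varphi\|_{C^r}.
$$
It has *total variation order* $p$ if this holds with $\|\varphi\|_\infty$ on the right. On a fixed time interval, the first property gives errors $O(\delta^p)$ for expectations of smooth functions. The second gives a total variation error $O(\delta^p)$ for the whole vector $(X_0,X_\delta,X_{2\delta},\dots)$.

### 2.2 Earlier Work on High-Order Transitions

Li et al. (2021) show that a single Gaussian cannot have weak order two for general multiplicative noise, and they reach order two with Gaussian mixtures. Other accurate transitions also give up Gaussianity. They correct the density by polynomial factors (Aït-Sahalia, 2008; Iguchi et al., 2022), or perturb the Gaussian variable polynomially (Davie, 2014).

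The closest results concern splitting methods. With positive time steps these have order at most two (Sheng, 1989; Suzuki, 1991). Adding a double commutator gives order four, which Forbert and Chin (2001) used for Langevin equations. Theorem 3.1 is a version of their idea. That commutator does not allow higher orders (Chin, 2005; Auzinger et al., 2019).

These barriers concern a prescribed list of operators with scalar coefficients. In Definition 2.1 the unknowns are arbitrary functions. Theorem 3.2 shares with the splitting barriers the appearance of a sum of squares, while Theorem 3.3 shows that for general Gaussian transitions the barrier can fail.

Our construction uses small, fast oscillations whose quadratic interaction cancels an error. This idea goes back to Nash (1954), and the averaging involved is that of periodic homogenisation (Bensoussan et al., 1978). Hölder thresholds between flexibility and rigidity are familiar for isometric embeddings (Conti et al., 2012). We know of no earlier threshold of this kind for discretisations of SDEs.

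## 3 The Attainable Orders

### 3.1 A Smooth Scheme of Order Four

**Theorem 3.1 (Order four).** *Under Assumption 1, there is a six-stage Gaussian scheme of every regularity which has weak order four and total variation order two. Its stages have equal lengths, and its coefficients are polynomials in $\delta$, $\mu$ and the derivatives of $\mu$.*

The scheme distributes the drift over the stages according to a quadrature rule. It then places a double commutator in the means and covariances of two stages.

### 3.2 The Order Barrier

Let $d=1$. Write $\kappa_n(x)$ and $\kappa_n^*(x)$ for the $n$-th cumulants of the displacement from $x$ under $Q_\delta$ and $P_\delta$, respectively.

For bounded $f$, let $\langle f\rangle$ be the limit of $(2R)^{-1}\int_{-R}^Rf$ as $R\to\infty$ along a fixed ultrafilter. This is the usual average when $f$ is periodic. It is linear and positive, and $\langle f'\rangle=0$ whenever $f$ and $f'$ are bounded.

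**Theorem 3.2 (Rigidity).** *Let $d=1$, and let $\mu$ be smooth, periodic and non-constant. Consider a Gaussian scheme of regularity $\alpha>2$. Suppose that, along a sequence $\delta\to0$, we have $\|\kappa_n-\kappa_n^*\|_\infty=o(\delta^n)$ for $1\le n\le5$. Then, along this sequence,*
$$
\langle\kappa_4-\kappa_4^*\rangle\;\ge\;\frac{\langle(\mu'')^2\rangle}{12}\sum_{j=0}^{s-1}h_j^5-o(\delta^5). \tag{2}
$$
*Consequently, no such scheme has weak order greater than four, or total variation order greater than two.*

The coefficients of the scheme are not assumed to be periodic, to depend locally on $\mu$, or to have expansions in $\delta$. The lengths of the stages may be of different orders of magnitude.

### 3.3 Schemes of Every Order

**Theorem 3.3 (Flexibility).** *Under Assumption 1, for every $\alpha\in[1,2)$ and every integer $p\ge1$, there is a Gaussian scheme of regularity $\alpha$ such that*
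$$
\sup_x\|Q_\delta(x,\cdot)-P_\delta(x,\cdot)\|_{\mathrm{TV}}\le C\delta^{p+1}.
$$
*The number of stages depends only on $d,\alpha,p$. The constant, and the range of $\delta$, depend on $\mu$ only through a bound on finitely many derivatives.*

The scheme is that of Theorem 3.1, with its last stage replaced by finitely many copies of Algorithm 1 and a final heat step. The wavelength $\ell$ is slightly smaller than $\sqrt\delta$, and the amplitude $\theta$ is slightly larger than $\delta^{3/2}$.

> **Algorithm 1: A correction block**
>
> **Input:** a state $x$, a length $t$ of order $\delta$, unit vectors $k,u$, an integer $q\ge1$, and a smooth function $a:\mathbb R^d\to\mathbb C$.
>
> 1. Replace $x$ by a draw from $\mathcal N\big(x,\;tI-\tfrac12\theta^2\ell^2(|a(x)|^2kk^\top+uu^\top)\big)$.
> 2. Replace $x$ by a draw from $\mathcal N\big(x+\theta\ell\,\mathrm{Re}(a(x)e^{\mathrm ik\cdot x/\ell})\,k,\;q\ell^2I\big)$.
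> 3. Replace $x$ by a draw from $\mathcal N\big(x+\theta\ell\cos(k\cdot x/\ell)\,u,\;\ell^2I\big)$.

Stage 1 randomises the phase $k\cdot x/\ell$. Each of the two oscillating displacements then averages to zero, but they remain correlated. Their correlation changes the higher cumulants by an amount of order $\theta^2$, whose sign and dependence on $x$ are set by $a$.

**Remark 3.1.** The exponent two can be read off from these scales. The error left by Theorem 3.1 is $\delta^3$ in total variation, so we need $\theta\approx\delta^{3/2}$. The drifts of stages 2 and 3 have $C^\alpha$ norm of order $\theta\ell^{-1-\alpha}\approx\delta^{1-\alpha/2}$.

**Corollary 3.4 (Posterior distributions).** *Let $(\mu_\eta)$ be a measurable family of drifts which is bounded in $C_b^\infty$, with any prior on $\eta$. Fix $T$ and the initial law. Let data $Y$ be drawn from any kernel given $\eta$ and $(X_{i\delta})_{i\delta\le T}$. Let $\pi(\cdot\mid Y)$ be the posterior of $\eta$, and let $\pi_\delta(\cdot\mid Y)$ be the posterior under the scheme of Theorem 3.3. Then, under the exact model,*
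$$
\mathbb E\,\|\pi(\cdot\mid Y)-\pi_\delta(\cdot\mid Y)\|_{\mathrm{TV}}=O(\delta^p).
$$

*Proof.* Coupling the chains step by step shows that the two joint laws of $(\eta,Y)$ are within $O(\delta^p)$ in total variation. The expected distance between the conditional laws is at most twice this distance. ∎

### 3.4 Multiplicative Noise

**Theorem 3.5.** *Consider the Itô SDE $\mathrm dX_t=\mu(X_t)\mathrm dt+\sigma(X_t)\mathrm dB_t$, with $\mu,\sigma\in C_b^\infty$ and $\sigma\sigma^\top$ uniformly positive definite. For every integer $p\ge1$ and every $\alpha<3/2$, there is a composition of a fixed number of Gaussian kernels which has weak order $p$. Their covariances are $O(\delta)$, and their mean maps converge to the identity in $C^\alpha$.*

Thus the barrier of Li et al. (2021) for a single Gaussian does not extend to compositions. The kernels here lie outside Definition 2.1, and we make no claim that the exponent $3/2$ is sharp.

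## 4 Discussion

For non-degenerate additive noise, the maximal weak order of Gaussian schemes is four when $\alpha>2$ and is infinite when $\alpha<2$. No choice of prior, Brownian approximation or linearisation can take a smooth scheme of this class beyond order four. Gaussianity alone, on the other hand, imposes no limit.

Several cases remain open. We do not treat the endpoint $\alpha=2$. The constructions need non-degenerate noise, and so do not cover hypoelliptic examples such as the FitzHugh–Nagumo model. The barrier concerns the one-step order of chains on the original state space whose covariances are $h_j(I+O(\delta))$. It says nothing about chains that carry latent variables from one stage to the next.

Finally, Theorems 3.3 and 3.5 are constructive, but their numbers of stages and their constants are large. We have not tested them numerically, and we do not propose them as practical samplers.

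## 5 Supplementary Material

Sections 5.1 and 5.2 contain the auxiliary results for the constructions and for the barrier, respectively. The theorems are proved in Sections 5.3 to 5.6. Throughout, $\varepsilon=\sqrt\delta$.

### 5.1 Auxiliary Results: Operator Expansions

Fix integers $L\ge2$ and $M\ge1$, and set
$$
\rho=\varepsilon^{1/L},\qquad \ell=\varepsilon\rho,\qquad \zeta=\ell\nabla .
$$
A *term* is an operator $\rho^nc(x)\zeta^\beta$, where $n\ge0$ and $c\in C_b^\infty$ does not depend on $\delta$. Its *level* is $n$ and its *size* is $n+|\beta|$. Let $\mathfrak B$ be the space of finite sums of terms, modulo terms of size at least $M$. We have
$$
\zeta c=c\,\zeta+\rho^{L+1}\nabla c,\qquad \delta[\mathcal A,c]=\rho^{L-1}\nabla c\cdot\zeta+\tfrac12\rho^{2L}\Delta c .
$$
Hence $\mathfrak B$ is an algebra in which levels and sizes at least add, and $\delta\,\mathrm{ad}_{\mathcal A}$ raises both.

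All times $t$ below are $\delta$ times a polynomial in $\rho$. For such $t$, the map $\mathcal P\mapsto\mathcal P^t=\exp(t\,\mathrm{ad}_{\mathcal A})\mathcal P$ is an automorphism of $\mathfrak B$. It leaves the part of lowest level unchanged.

A family of functions $\psi$, indexed by $\delta$, is *slow* if each $(\varepsilon\nabla)^\beta\psi$ is bounded uniformly in $\delta$. A term of size $r$ maps a slow family to $\rho^r$ times a slow family. If $\varphi$ is bounded and $t/\delta$ is bounded below, then $H_t\varphi$ is slow, with bounds proportional to $\|\varphi\|_\infty$.

A family of Markov kernels $K$ has *expansion* $(\mathcal P,t)$ if, for slow $\psi$,
$$
K\psi=\mathcal PH_t\psi+O(\rho^M)
$$
in supremum norm, with a constant that depends on finitely many of the bounds on $\psi$. Colons denote normal ordering, in which all coefficients are placed to the left of all derivatives.

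**Lemma 5.1 (Expansions).**

*(a) If $K,K'$ have expansions $(\mathcal P,t)$ and $(\mathcal R,t')$, then $KK'$ has expansion $(\mathcal P\mathcal R^t,t+t')$.*

*(b) Let $f/\ell$ and $V/\ell^2$ be polynomials in $\rho$ with $C_b^\infty$ coefficients and no constant term. Let $t/\delta$ be bounded below. Then $\mathcal N(x+f(x),tI+V(x))$ has expansion $\big({:}\exp(f\cdot\nabla+\frac12V{:}\nabla^2){:}\,,\;t\big)$.*

*(c) Define $E_k$ by the formal identity $e^{\delta(\mathcal A+\mathcal B)}e^{-\delta\mathcal A}=\sum_k\delta^kE_k=:\mathcal P_*$. Then $E_k$ has order at most $k$, and*
$$
\|P_\delta\varphi-\mathcal P_*H_\delta\varphi\|_\infty=O(\rho^M)\|\varphi\|_\infty .
$$

In (c), $\mathcal P_*$ is read as an element of $\mathfrak B$. Indeed, for $|\beta|\le k$,
$$
c\,\delta^k\nabla^\beta\ \text{ has level at least }(L-1)(2k-|\beta|)\ \text{ and size }L(2k-|\beta|). \tag{3}
$$

*Proof.* (a) The $n$-th derivative of $r\mapsto H_r\mathcal RH_{t-r}\psi$ is $H_r(\mathrm{ad}_{\mathcal A}^n\mathcal R)H_{t-r}\psi$. By Taylor's formula, $H_t\mathcal R\psi-\mathcal R^tH_t\psi$ is therefore $\rho^M$ times a slow family. The claim follows because Markov operators contract the supremum norm.

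(b) Apply Taylor's formula in $r\in[0,1]$ to the integral of $\psi$ under $\mathcal N(x+rf(x),tI+rV(x))$. Each derivative in $r$ applies $f\cdot\nabla+\frac12V{:}\nabla^2$ with frozen coefficients, and so gains a power of $\rho$.

(c) We have $E_0=1$ and $(k+1)E_{k+1}=[\mathcal A,E_k]+\mathcal BE_k$, which gives the bound on the order. For $R_t=\sum_{k\le n}t^kE_kH_t$,
$$
(\partial_t-\mathcal A-\mathcal B)R_t=-(n+1)t^nE_{n+1}H_t .
$$
The right-hand side has norm $O(t^{(n-1)/2})$ on bounded functions. Duhamel's formula, with $n$ large, gives the claim. ∎

We now fix an integer $\nu\ge1$ and put $\theta=\rho^\nu$. The function $a$ in Algorithm 1 will be a polynomial in $\rho$ with $C_b^\infty$ coefficients.

**Lemma 5.2 (One block).** *Algorithm 1 has expansion $\big(1+\theta^2\Pi a+\theta^2\rho\,\mathcal R(a),\;t+(q+1)\ell^2\big)$, where, with $z=k\cdot\zeta$,*
$$
\Pi a=\tfrac12e^{-q/2}\,\mathrm{Re}\big[\bar a\,(z+\mathrm i)e^{\mathrm iqz}\big]\,(u\cdot\zeta).
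$$
*The remainder $\mathcal R(a)\in\mathfrak B$ annihilates constants. Its coefficients are polynomials in $\rho$, $\mathrm{Re}\,a$, $\mathrm{Im}\,a$ and their derivatives.*

*Proof.* Put $y=k\cdot x/\ell$. We apply stages 3, 2 and 1, in this order, to a slow $\psi$. We work with finite sums $\sum_ne^{\mathrm iny}\psi_n$, where the $\psi_n$ are slow. Three facts are needed.

First, every power of $\zeta$ is bounded on such sums. Composition with a displacement of order $\theta\ell$ can therefore be expanded in powers of $\theta$, up to an error $O(\rho^M)$.

Second, $H_r(e^{\mathrm iny}\psi_n)(x)=e^{\mathrm iny}\,\mathbb E[e^{\mathrm in\sqrt r\,k\cdot\xi/\ell}\psi_n(x+\sqrt r\,\xi)]$ for a standard Gaussian $\xi$. For $r=q\ell^2$, a Taylor expansion of $\psi_n$ gives
$$
H_{q\ell^2}(e^{\mathrm iny}\psi_n)=e^{\mathrm iny}e^{-qn^2/2}e^{\mathrm inqz}H_{q\ell^2}\psi_n+O(\rho^M),
$$
where the series in $z$ is truncated at degree $M$.

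Third, take $r=t/2$ and $n\ne0$. The frequency $\sqrt r/\ell$ is then of order $1/\rho$, so repeated integration by parts in $\xi$ shows that the same expression is $O(\rho^M)$. Stage 1 is a Markov operator composed on the right with $H_{t/2}$. It therefore removes all terms with $n\neq0$.

It remains to find the part with $n=0$ after stages 3 and 2. We omit the common factor $H_{(q+1)\ell^2}\psi$. There is no contribution of order $\theta$. At order $\theta^2$, each displacement interacts with itself, which gives
$$
\tfrac14\theta^2\big(|a|^2z^2+(u\cdot\zeta)^2\big). \tag{4}
$$

For the mixed contribution, stage 3 produces $\theta\cos(y)(u\cdot\zeta)$. The heat step of stage 2 turns this into
$$
\tfrac12\theta e^{-q/2}\sum_\pm e^{\pm\mathrm iy}e^{\pm\mathrm iqz}(u\cdot\zeta).
$$
The displacement of stage 2 then applies $\frac12\theta(ae^{\mathrm iy}+\bar ae^{-\mathrm iy})z$. Since $z\,e^{\pm\mathrm iy}=e^{\pm\mathrm iy}(z\pm\mathrm i)$, the part with $n=0$ is $\theta^2\Pi a$.

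By Lemma 5.1(b), the covariance of stage 1 cancels (4) at level $2\nu$. All other contributions have higher level, and have the stated form by Lemma 5.1(a). ∎

**Lemma 5.3 (Arbitrary corrections).** *Let $\vartheta>0$. Let $\mathcal D\in\mathfrak B$ annihilate constants and have level at least $2\nu$. Then some composition of $R$ blocks, followed by a heat step of length at least $\vartheta\delta/4$, has expansion $(1+\mathcal D,\vartheta\delta)$. The number $R$ depends only on $d$ and $M$.*

*Proof.* Modulo $z^M$, the series $e^{\mathrm iqz}$ for $q=1,\dots,M$ span all complex polynomials, by the Vandermonde determinant. The factor $z+\mathrm i$ is invertible modulo $z^M$. Sums of the operators $\Pi a$, with constant $a$ and fixed $k,u$, therefore give every real polynomial in $k\cdot\zeta$ multiplied by $u\cdot\zeta$.

As $k$ and $u$ vary, these products span all polynomials in $\zeta$ without constant term. We can thus choose finitely many triples $(k_i,u_i,q_i)$, $i\le R$, such that the real-linear map
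$$
\boldsymbol\Pi:\mathbf a=(a_i)\mapsto\sum_i\Pi_ia_i
$$
is onto those polynomials, modulo degree $M$. Let $\boldsymbol\Pi^{-1}$ be a linear right inverse. We apply it pointwise in $x$ and termwise in $\rho$.

Use these blocks with $t=\vartheta\delta/(2R)$, and let a heat step fill the remaining time. By Lemmas 5.1(a) and 5.2, the composition has expansion
$$
\big(1+\theta^2\boldsymbol\Pi\mathbf a+\theta^2\rho\,\boldsymbol{\mathcal R}(\mathbf a),\;\vartheta\delta\big),
$$
where $\boldsymbol{\mathcal R}$ has the properties stated in Lemma 5.2. Set
$$
\mathbf a^{(0)}=0,\qquad \mathbf a^{(r+1)}=\boldsymbol\Pi^{-1}\big(\theta^{-2}\mathcal D-\rho\,\boldsymbol{\mathcal R}(\mathbf a^{(r)})\big).
$$
By induction, $\mathbf a^{(r+1)}-\mathbf a^{(r)}$ is divisible by $\rho^r$. Hence $\mathbf a^{(M)}$ gives the required expansion. Only finitely many differentiations occur, so its coefficients are in $C_b^\infty$. ∎

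### 5.2 Auxiliary Results: Cumulants

Here $d=1$, and primes denote derivatives in $x$. Put
$$
\tau_j=h_j/\delta,\qquad t_j=\sum_{l<j}\tau_l,\qquad m_j=\tau_jb_j,\qquad v_j=\tau_jc_j .
$$
For $t\in[0,1]$, define the functions of $x$
$$
U(t)=\sum_{t_j\ge t}m_j,\qquad W(t)=\sum_{t_j\ge t}\big(2(t_j-t)m_j'+v_j\big),\qquad g(t)=W(t)'.
$$
Their counterparts for the SDE are
$$
U_*(t)=(1-t)\mu,\qquad W_*(t)=(1-t)^2\mu',\qquad g_*(t)=(1-t)^2\mu''.
$$
Integrals in $t$ are over $[0,1]$. We set $\omega_n=n(n-1)(n-2)/2$ and
$$
\mathcal J=15\int\langle g^2\rangle\,\mathrm dt-12\Big\langle g(0)\int g\,\mathrm dt\Big\rangle+12\Big\langle U(0)''\int t\,g\,\mathrm dt\Big\rangle .
$$
The quantity $\mathcal J_*$ is defined in the same way from $U_*$ and $g_*$.

**Lemma 5.4 (Smooth coefficients).** *Suppose that $\tau_j,b_j,c_j$ do not depend on $\delta$, and that $b_j,c_j\in C_b^\infty$. Then*
$$
\kappa_1=\delta U(0)+O(\delta^2),\qquad \kappa_2=\delta+\delta^2W(0)+O(\delta^3),
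$$
$$
\kappa_n=\omega_n\delta^n\,\partial_x^{n-3}\!\int t^{n-3}g\,\mathrm dt+O(\delta^{n+1})\quad(n\ge3),\qquad \langle\kappa_4\rangle=\delta^5\mathcal J+O(\delta^6).
$$
*The same formulas hold for the SDE, with stars.*

*Proof.* By Taylor's formula, the moments have asymptotic expansions in $\delta$, which we may compute formally. Stage $j$ is the operator
$$
{:}\exp(\delta m_j\partial+\tfrac12\delta^2v_j\partial^2){:}\;H_{\tau_j\delta},
$$
that is, an impulse at time $t_j\delta$ followed by heat flow.

Consider the cumulant generating series, in a variable $\lambda$, of the displacement from time $t\delta$ to the end of the step. Let $\Psi(t)$ be this series minus $\frac12\delta(1-t)\lambda^2$, and put $\Lambda=\delta\lambda$. Between impulses,
$$
-\partial_t\Psi=\Lambda\Psi'+\tfrac12\delta(\Psi''+\Psi'^2).
$$
Going backwards in time, an impulse acts on $e^\Psi$ by
$$
{:}\exp\big(\Lambda m_j+\tfrac12\Lambda^2v_j+\delta(m_j+\Lambda v_j)\partial+\tfrac12\delta^2v_j\partial^2\big){:}\,.
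$$
It therefore adds $\Lambda m_j+\frac12\Lambda^2v_j+\delta(m_j+\Lambda v_j)\Psi'+O(\delta^2)$ to $\Psi$.

Let $\mathrm dm$ and $\mathrm dv$ be the measures with masses $m_j$ and $v_j$ at $t_j$. The SDE satisfies the same equations with $\mathrm dm=\mu\,\mathrm dt$ and $\mathrm dv=0$. In both cases $\Psi=\Psi_0+\delta\Psi_1+\cdots$ is a power series in $\delta$ and $\Lambda$.

Write $\Psi_0=\sum_nW_n\Lambda^n/n!$. Then $W_1=U$ and $W_2=W$, because $-\mathrm dU=\mathrm dm$ and $-\mathrm dW=2U'\mathrm dt+\mathrm dv$. For $n\ge3$, we have $W_n(t)=n\int_t^1W_{n-1}'$. This proves the pointwise formulas, and shows that $\langle W_4\rangle=0$.

At the next order, derivatives have zero average, so
$$
\langle\Psi_1(0)\rangle=\tfrac12\int\langle\Psi_0'^2\rangle\,\mathrm dt+\int\langle\Psi_0'\,(\mathrm dm+\Lambda\,\mathrm dv)\rangle .
$$
The coefficient of $\Lambda^4/24$ is
$$
\int\langle4U'W_3'+3g^2\rangle\,\mathrm dt+\int\langle W_4'\,\mathrm dm\rangle+4\int\langle W_3'\,\mathrm dv\rangle. \tag{5}
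$$
There is no ambiguity at the impulses, since $W_3$ and $W_4$ are continuous in $t$. Fubini's theorem and integration by parts in $x$ give
$$
\int\langle W_4'\,\mathrm dm\rangle=4\int\langle W_3'\,(U'-U(0)')\rangle\,\mathrm dt,
$$
$$
\int\langle W_3'\,(2U'\mathrm dt+\mathrm dv)\rangle=3\int\langle g\,(g-g(0))\rangle\,\mathrm dt .
$$
Finally, $\int W_3'\,\mathrm dt=3\int t\,g'\,\mathrm dt$. Substituting these three identities into (5) gives $\mathcal J$. ∎

The next lemma is where the condition $\alpha>2$ is used.

**Lemma 5.5 (Coefficients of regularity $2+\gamma$).** *Let the scheme have regularity $2+\gamma$, with $0<\gamma<1$. Then, uniformly in $x$,*
$$
\kappa_1=\delta U(0)+o(\delta),\qquad\kappa_2=\delta+\delta^2W(0)+o(\delta^2).
$$
*For $F\in C_b^\infty$ and $n=3,4,5$,*
$$
\langle F\kappa_n\rangle=(-1)^{n-3}\omega_n\delta^n\Big\langle F^{(n-3)}\int t^{n-3}g\,\mathrm dt\Big\rangle+o(\delta^n). \tag{6}
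$$
*Moreover, $\langle\kappa_4\rangle=\delta^5\mathcal J+o(\delta^5)$.*

*Proof.* All remainders below are uniform in $x$ and in the $\tau_j$. For random variables, they are meant in every $L^r$ with $r<\infty$. We call a linear or quadratic form in the vector $(b_j''(x),c_j'(x))_j$ *universal* if its coefficients are bounded and depend only on $(\tau_j)$.

*Step 1: comparison with the linearised chain.* Let $x_0=x$ and $x_{j+1}=x_j+\delta m_j(x_j)$. Write the state after $j$ stages as $x_j+\varepsilon Z_j$. With independent standard Gaussians $\xi_j$,
$$
Z_{j+1}=(1+\delta m_j'(x_j))Z_j+f_j(Z_j)+\sigma_j\sqrt{1+e_j(Z_j)}\;\xi_j,
$$
where $\sigma_j^2=\tau_j+\delta v_j(x_j)$ and
$$
f_j(z)=\varepsilon\big(m_j(x_j+\varepsilon z)-m_j(x_j)-\varepsilon m_j'(x_j)z\big),
$$
$$
\sigma_j^2e_j(z)=\delta\big(v_j(x_j+\varepsilon z)-v_j(x_j)\big).
$$
Both $f_j$ and $e_j$ vanish at zero. By the Hölder bounds,
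$$
f_j'(z)=\varepsilon^3m_j''(x)z+O(\varepsilon^{3+\gamma}(1+z^2)),\qquad e_j'(z)=\varepsilon^3c_j'(x)+O(\varepsilon^{3+\gamma}(1+|z|)). \tag{7}
$$

Let $\bar Z_j$ be the Gaussian chain obtained by dropping $f_j$ and $e_j$. Put $S_j=\operatorname{Var}\bar Z_j$ and $J_j=\prod_{l\ge j}(1+\delta m_l'(x_l))$. Then $Z_j-\bar Z_j=O(\varepsilon^3)$ and $S_s=1+\delta W(0)+o(\delta)$. This proves the statements on $\kappa_1$ and $\kappa_2$.

Substituting the estimate for $Z_j-\bar Z_j$ once more into the recursion, and using (7), gives
$$
Z_s=\bar Z_s+R_1+\varepsilon^6R_2+o(\varepsilon^6),\qquad R_1=\sum_jJ_{j+1}\big(f_j(\bar Z_j)+\tfrac12\sigma_je_j(\bar Z_j)\xi_j\big).
$$
Here $R_2$ is a polynomial in the $\xi_j$ whose coefficients are universal quadratic forms. Up to $o(1)$, $\varepsilon^{-3}R_1$ is such a polynomial with universal linear forms.

*Step 2: the cumulants.* Let $n\ge3$. By multilinearity,
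$$
\varepsilon^{-n}\kappa_n=n\,\kappa(\bar Z_s,\dots,\bar Z_s,R_1)+\varepsilon^6\mathcal Q_n+o(\varepsilon^6),
$$
where $\kappa(\cdot)$ denotes a joint cumulant and $\mathcal Q_n$ is a universal quadratic form.

This joint cumulant is the $(n-1)$-th derivative, at $\lambda=0$, of the mean of $R_1$ under the law tilted by $e^{\lambda\bar Z_s}$. The tilt shifts $\bar Z_j$ by $\lambda J_jS_j$ and $\xi_j$ by $\lambda J_{j+1}\sigma_j$. With $Y_j\sim\mathcal N(x_j,\delta S_j)$, we obtain
$$
\begin{aligned}
\kappa_n={}&\delta^n\sum_{j\ge1}\Big[nJ_{j+1}(J_jS_j)^{n-1}\,\mathbb E\,m_j^{(n-1)}(Y_j)+\tbinom n2J_{j+1}^2(J_jS_j)^{n-2}\,\mathbb E\,v_j^{(n-2)}(Y_j)\Big]\\
&+\varepsilon^{n+6}\mathcal Q_n+o(\varepsilon^{n+6}).
\end{aligned}\tag{8}
$$
Derivatives which do not exist classically are moved onto the Gaussian density.

*Step 3: averaging in $x$.* Each summand in (8) has the form $AG_{n-2}$, where
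$$
G_r(x)=\mathbb E\,w^{(r)}(Y_j),
$$
and $w$ is either $m_j'$ or $v_j$. In both cases $w$ is bounded in $C^{1+\gamma}$. Thus $G_1=w'+o(1)$. Gaussian integration by parts gives $|G_r|\le C(\varepsilon\sqrt{t_j})^{1+\gamma-r}$ for $r\ge2$.

The weight satisfies $A=A_0(1+O(\delta))$, where $A_0$ is $nt_j^{n-1}$ or $\binom n2t_j^{n-2}$. In particular,
$$
|AG_r|\le C\varepsilon^{1+\gamma-r},\qquad 2\le r\le n-1,
$$
however small $t_j$ may be. Differentiating the finite sums and products which define $A$ and $x_j'$ shows that
$$
(A/x_j')'=\delta A_0\big(\text{a universal linear form}+o(1)\big). \tag{9}
$$

We also have $G_{r-1}'=x_j'G_r+\frac12\delta S_j'G_{r+1}$, with $S_j'=O(\delta)$. For $\tilde F$ bounded in $C^1$ and $2\le r\le n-2$, integration by parts therefore gives
$$
\langle\tilde FAG_r\rangle=-\big\langle(\tilde FA/x_j')'\,G_{r-1}\big\rangle+O(\varepsilon^{4+\gamma-r}). \tag{10}
$$

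Apply (10) $n-3$ times. The terms in which $A/x_j'$ is differentiated are $o(1)$, by (9). Hence
$$
\langle FAG_{n-2}\rangle=(-1)^{n-3}A_0\langle F^{(n-3)}w'\rangle+o(1).
$$
The second line of (8) is $o(\delta^n)$ for $n\le5$. This proves (6), because
$$
\sum_j\Big(nt_j^{n-1}m_j''+\tbinom n2t_j^{n-2}v_j'\Big)=\omega_n\int t^{n-3}g\,\mathrm dt .
$$

Now take $n=4$, $r=2$ and $\tilde F=1$. The error in (10) is $O(\varepsilon^{2+\gamma})=o(\delta)$. Equations (8) to (10) then give
$$
\langle\kappa_4\rangle=\delta^5\langle\mathcal Q\rangle+o(\delta^5)
$$
for some universal quadratic form $\mathcal Q$.

By its definition, $\mathcal J$ is also the average of a universal quadratic form. To compare the two, fix $(\tau_j)$ and take $b_j=-\beta_j\cos x$ and $c_j=\beta_j^\circ\sin x$, with arbitrary constants $\beta_j,\beta_j^\circ$. Then $(b_j'',c_j')=(\beta_j,\beta_j^\circ)\cos x$, and Lemma 5.4 shows that the two forms coincide. ∎

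### 5.3 Proof of Theorem 3.1

Take six stages of length $\delta/6$, the last of which is $H_{\delta/6}$. Let $t_j=j/6$. Choose weights $w_0,\dots,w_4$ such that $\sum_jw_jt_j^r=1/(r+1)$ for $0\le r\le4$.

For $j\le4$, start from the covariance $\delta I/6$. As mean, take the Taylor polynomial of degree four in $\delta$ of the time-$\delta$ flow of $w_j\mu$. *Adding* an operator $f\cdot\nabla+\frac12V{:}\nabla^2$ to a stage will mean adding $f$ to its mean and $V$ to its covariance.

The operator $\mathcal C=[\mathcal B,[\mathcal B,\mathcal A]]$ has order at most two and annihilates constants. Add $\delta^3y_j\mathcal C$ to stage $j$, with constants $y_j$ to be chosen.

As a formal series, stage $j$ is $\mathcal K_je^{\delta\mathcal A/6}$. Up to $O(\delta^6)$, $\mathcal K_j$ is the product of a composition operator, whose logarithm is a vector field, and $1+\delta^3\mathcal S$ with $\mathcal S$ of order two. Commutators with vector fields do not raise the order. Hence
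$$
\log\mathcal K_j=\delta w_j\mathcal B+\delta^3y_j\mathcal C+\delta^4\mathcal E_j+\delta^5\mathcal E_j'+O(\delta^6),
$$
where $\mathcal E_j$ and $\mathcal E_j'$ have order at most two.

We now apply the Baker–Campbell–Hausdorff formula, using three observations.

- The part of $Q_\delta e^{-\delta\mathcal A}$ which is linear in $\mathcal B$ is $\delta\sum_jw_j\exp(t_j\delta\,\mathrm{ad}_{\mathcal A})\mathcal B$. By the choice of weights, it agrees with that of the exact semigroup through $\delta^5$.
- Lie monomials with exactly two letters $\mathcal B$ are multiples of $\mathcal C$ in degree three, and of $[\mathcal A,\mathcal C]$ in degree four.
- A Lie monomial with $r$ letters $\mathcal A$ is a differential operator of order at most $r+1$.

It follows that, for some constants $a_3$ and $a_4$,
$$
\begin{aligned}
\log Q_\delta={}&\delta(\mathcal A+\mathcal B)+\delta^3\Big(a_3+\sum_jy_j\Big)\mathcal C+\delta^4\Big(a_4+\sum_jy_j(t_j-\tfrac12)\Big)[\mathcal A,\mathcal C]\\
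&+\delta^4\mathcal E+\delta^5\mathcal F+O(\delta^6).
\end{aligned}
$$
Here $\mathcal E$ has order at most two and annihilates constants, and $\mathcal F$ has order at most four.

Choose $y_0$ and $y_1$ to cancel the two parentheses, and set the other $y_j$ to zero. Then add $-\delta^4\mathcal E$ to stage 0. This changes $\mathcal F$ by an operator of order at most three. We obtain
$$
Q_\delta=e^{\delta(\mathcal A+\mathcal B)}+\delta^5\mathcal F+O(\delta^6)
$$
as formal series. Weak order four follows from Taylor's formula. The regularity and the polynomial form of the coefficients hold by construction.

By Lemma 5.1, the first five stages have expansion $(\mathcal P_0,5\delta/6)$, where $\mathcal P_0=Q_\delta e^{-\delta\mathcal A}$. The coefficient of $\delta^k$ in $\mathcal P_0$ has order at most $k$. Indeed, this is true of each $\mathcal K_j$, and it is preserved by products and by $\mathcal P\mapsto\mathcal P^t$.

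Every term $c\,\delta^k\nabla^\beta$ of $\mathcal P_0-\mathcal P_*$ therefore has either $k=5$ and $|\beta|\le4$, or $k\ge6$ and $|\beta|\le k$. In both cases $2k-|\beta|\ge6$. By (3),
$$
\mathcal P_0-\mathcal P_*\ \text{ has level at least }6(L-1)\ \text{ and size at least }6L. \tag{11}
$$
The last stage turns a bounded function into a slow family. Taking $M=6L$ in Lemma 5.1(c) gives a total variation error $O(\rho^{6L})=O(\delta^3)$. ∎

### 5.4 Proof of Theorem 3.2

Choose $\gamma\in(0,1)$ with $2+\gamma\le\alpha$. We compare Lemma 5.5 for the scheme with Lemma 5.4 for the SDE.

The hypotheses for $n=1,2$ give $U(0)\to\mu$ and $W(0)\to\mu'$ uniformly. These functions are bounded in $C^{2+\gamma}$ and $C^{1+\gamma}$, respectively. By interpolation, both $U(0)''$ and $g(0)$ converge uniformly to $\mu''$.

Next, use (6) for $n=3,4,5$, with $F=\mu'',\mu',\mu$ respectively. This gives
$$
\Big\langle\mu''\int t^r(g-g_*)\,\mathrm dt\Big\rangle\to0,\qquad r=0,1,2.
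$$
Since $g_*=(1-t)^2\mu''$, all terms of $\mathcal J-\mathcal J_*$ that are linear in $g-g_*$ tend to zero. Therefore
$$
\delta^{-5}\langle\kappa_4-\kappa_4^*\rangle=\mathcal J-\mathcal J_*+o(1)=15\int\langle(g-g_*)^2\rangle\,\mathrm dt+o(1).
$$

On each interval $(t_j,t_{j+1})$, the function $g$ is affine in $t$, whereas $g_*$ is quadratic with leading coefficient $\mu''$. On an interval of length $\tau$, the squared $L^2$ distance from $t^2$ to the affine functions is $\tau^5/180$. This proves (2). Its right-hand side is at least a positive multiple of $\delta^5$ for small $\delta$, since $\sum_jh_j^5\ge\delta^5/s^4$.

For the consequences, note that both displacements have Gaussian tails on the scale $\sqrt\delta$. If the weak order exceeded four, testing against cut-off versions of $(\cdot-x)^n$ would give $\|\kappa_n-\kappa_n^*\|_\infty=o(\delta^5)$ for $n\le5$. If the total variation order exceeded two, truncating at $\sqrt\delta\,|\log\delta|$ would give $\|\kappa_n-\kappa_n^*\|_\infty=o(\delta^{3+n/2})$. In either case the hypotheses of (2) would hold, while its left-hand side would be $o(\delta^5)$. This is a contradiction. ∎

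### 5.5 Proof of Theorem 3.3

Choose an integer $L\ge(4+\alpha)/(2-\alpha)$. Set $\nu=3(L-1)$ and $M=2L(p+1)$.

The element $\mathcal P_0$ of Section 5.3 is invertible in $\mathfrak B$, since $\mathcal P_0-1$ is nilpotent. Define $\mathcal D$ by
$$
\mathcal P_0\,(1+\mathcal D)^{5\delta/6}=\mathcal P_*,
$$
where the superscript denotes the automorphism of Section 5.1. Then $\mathcal D$ annihilates constants, and by (11) it has level at least $2\nu$.

Replace the sixth stage of Theorem 3.1 by the chain of Lemma 5.3, with $\vartheta=1/6$. By Lemma 5.1(a), the new scheme has expansion $(\mathcal P_*,\delta)$. It ends with a heat step of length comparable to $\delta$, which turns any bounded $\varphi$ into a slow family. Applying the expansion of the preceding stages to this family, and using Lemma 5.1(c), we get
$$
\|Q_\delta\varphi-P_\delta\varphi\|_\infty=O(\rho^M)\|\varphi\|_\infty=O(\delta^{p+1})\|\varphi\|_\infty .
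$$

It remains to check the regularity. In stage 1 of a block, $b=0$, and $c$ is $O(\theta^2\ell^2/\delta^2)=o(1)$ in every $C^r$. In stages 2 and 3, $c=0$ and
$$
\|b\|_{C^\alpha}\le C\theta\ell^{-1-\alpha}=C\rho^{\,3(L-1)-(1+\alpha)(L+1)} .
$$
The exponent is non-negative by the choice of $L$.

Finally, the amplitudes $a_i$ are polynomials in $\rho$, $\mu$ and finitely many derivatives of $\mu$, with coefficients depending only on $d,\alpha,p$. This gives the stated uniformity. ∎

### 5.6 Proof of Theorem 3.5

We may assume that $\alpha\ge1$. Choose $\vartheta>0$ with $\sigma\sigma^\top\ge2\vartheta I$, and let $\mathcal L$ be the generator of the SDE. Start with the kernel
$$
K_0(x,\cdot)=\mathcal N\big(x+\delta\mu(x),\;\delta(\sigma\sigma^\top(x)-\vartheta I)\big).
$$
As formal series, write
$$
K_0^{-1}e^{\delta\mathcal L}e^{-\vartheta\delta\mathcal A}=1+\sum_{k\ge1}\delta^kD_k .
$$

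In each of the three factors, the coefficient of $\delta^k$ has order at most $2k$. The parts of order exactly $2k$ multiply as commuting symbols, and their product is $1$. Hence $D_k$ has order at most $2k-1$. It also annihilates constants.

It follows that $\mathcal D=\sum_{k\le p}\delta^kD_k$ has level at least $L-2p$. Put $\nu=\lfloor L/2\rfloor-p$ and $M=2L(p+1)$. Since $\alpha<3/2$, we can take $L$ so large that $\nu>(\alpha-1)(L+1)$.

Let $K_0$ be followed by the chain of Lemma 5.3. For $\varphi\in C_b^\infty$, Taylor's formula gives
$$
Q_\delta\varphi=K_0(1+\mathcal D)H_{\vartheta\delta}\varphi+O(\delta^{p+1})=P_\delta\varphi+O(\delta^{p+1}),
$$
with constants depending on finitely many derivatives of $\varphi$. The oscillating displacements have $C^\alpha$ norm $O(\theta\ell^{1-\alpha})=O(\rho^{\nu-(\alpha-1)(L+1)})$, which tends to zero. ∎
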